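# Sharp Ritz value estimates for restarted generalized Davidson iterations with general preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Davidson method computes the smallest eigenvalue of a pair of symmetric and positive definite matrices. Sharp non-asymptotic estimates are known if the preconditioner is exact or if the subspaces are two-dimensional. We prove a sharp Chebyshev-type estimate for every subspace dimension and every fixed symmetric and positive definite preconditioner, provided that the smallest eigenvalue is simple and the initial Rayleigh quotient lies below the second eigenvalue. Under these assumptions the relative positions of the Ritz values are exactly the squared energy errors of a conjugate gradient iteration. The spectrum of that iteration lies in an interval which does not depend on the initial vector. A sharp refinement holds if the second eigenvalue is also simple. The Chebyshev-type estimate extends to an arbitrary eigenvalue interval as long as only one Ritz value lies below its upper end. For large subspace dimensions this condition cannot be dropped, in contrast to the two known cases.

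**Key words.** generalized Davidson method, Rayleigh quotient, preconditioning, restart, conjugate gradients, Schur product

**AMS subject classifications.** 65F15, 65F08, 65N25

## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $(A,M)$. The generalized Davidson method [1, 8] minimizes the Rayleigh quotient $\rho(x)=(x,Ax)/(x,Mx)$ over subspaces which grow by preconditioned residuals. Let $k\ge2$ be the maximal dimension and $s=k-1$. One cycle starts from $x_0=x$ and $\mathcal V_0=\operatorname{span}\{x\}$, and computes

$$
\mathcal V_{j+1}=\mathcal V_j+\operatorname{span}\{B^{-1}(Ax_j-\rho(x_j)Mx_j)\},\qquad x_{j+1}=\mathrm{RR}_{\min}(\mathcal V_{j+1})
\tag{1.1}
$$

for $j=0,\dots,s-1$. Here $\mathrm{RR}_{\min}$ returns a Ritz vector for the smallest Ritz value. The method is then restarted with $x'=x_s$. We assume exact arithmetic and a fixed symmetric and positive definite $B$ with

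$$
\gamma_1B\preceq A\preceq\gamma_2B,\qquad \kappa:=\gamma_2/\gamma_1 .
\tag{1.2}
$$

For $\kappa=1$, the cycle is a restarted Krylov subspace iteration. Zhou and Neymeyr [15] derived sharp estimates for this case and described them as a first step toward an analysis with general preconditioners. That analysis is the subject of the present paper.

### 1.1. The Chebyshev-type estimate

For $\rho(x)\in(\lambda_i,\lambda_{i+1})$ we use the quantities

$$
\Delta_{i,i+1}(\theta)=\frac{\theta-\lambda_i}{\lambda_{i+1}-\theta},\qquad
\nu_j=1-\frac{\lambda_i}{\lambda_j},\qquad
\tau=\frac{\kappa\nu_m+\nu_{i+1}}{\kappa\nu_m-\nu_{i+1}} .
$$

The degenerate case $\kappa=1$, $i=m-1$ is excluded. With the Chebyshev polynomial $T_{k-1}$, consider the inequality

$$
\Delta_{i,i+1}(\rho(x'))\le\big[T_{k-1}(\tau)\big]^{-2}\,\Delta_{i,i+1}(\rho(x)).
\tag{1.3}
$$

Two cases of (1.3) are known.

- For $\kappa=1$ it is due to Knyazev [6] if $i=1$, and to Neymeyr and Zhou [10] for general $i$.
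- For $k=2$ it is Neymeyr's sharp estimate for preconditioned steepest descent [9].

If $\kappa>1$ and $k>2$, then the changing shifts $\rho(x_j)$ destroy the Krylov structure, and the polynomial arguments of [6, 10, 15] are not available.

We prove (1.3) for all $k$ and $\kappa$ if $i=1$ and $\lambda_1$ is simple. More generally, we prove it whenever $\mathcal V_s$ has only one Ritz value below $\lambda_{i+1}$. The factor is sharp among all problems with given $\lambda_i,\lambda_{i+1},\lambda_m$ and $\kappa$, also over several cycles. Without the condition on the Ritz values, (1.3) is false for all sufficiently large $k$.

### 1.2. Relation to earlier analyses

Ovtchinnikov [11, 12] analyzed the generalized Davidson method and obtained estimates of an asymptotic character for its subspace acceleration. Accelerated rates have also been proved for specially designed preconditioned eigensolvers with sufficiently accurate initial vectors [13, 14]. For simple $\lambda_1$, the estimate (1.3) concerns the unmodified method, holds on the whole interval $(\lambda_1,\lambda_2)$, and has no remainder term or additional constant.

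Our proof uses only the orthogonality relations of the iteration, a point of view which Drori and Taylor [2] developed for convex minimization. The construction of a tridiagonal matrix from prescribed conjugate gradient errors and residuals goes back to Hestenes and Stiefel [4] and Meurant [7]. The interpolating polynomials are those of Greenbaum [3] and of [15]. The new ingredient is a Schur multiplier which removes the changing shifts and preserves both the orthogonality of the residuals and the constant $\kappa$.

### 1.3. Overview of the paper

Section 2 collects auxiliary arguments. Section 3 contains the comparison with conjugate gradients, the estimates and their sharpness. The results for the pair $(A,M)$ are summarized in Theorem 3.5. Section 4 presents the counterexample.

## 2. Auxiliary arguments on Davidson subspaces

We work in the $A$-geometry, as in [10, 15]. Fix $i$ and put

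$$
y=A^{1/2}x,\qquad P=I-\lambda_iA^{-1/2}MA^{-1/2},\qquad Q=\gamma_1^{-1}A^{1/2}B^{-1}A^{1/2}.
$$

Then $P$ has the eigenvalues $\nu_j$, and $I\preceq Q\preceq\kappa I$. The Rayleigh quotient of $y$ with respect to $P$ is $\varepsilon=1-\lambda_i/\rho(x)$. The preconditioned residual in (1.1) becomes a multiple of $Q(P-\varepsilon I)y$. With $g=\nu_{i+1}$ it holds that

$$
\frac{\varepsilon}{g-\varepsilon}=\frac{\lambda_{i+1}}{\lambda_i}\,\Delta_{i,i+1}(\rho(x)).
\tag{2.1}
$$

We call $y_0,\dots,y_s$ a *Davidson sequence* for $(P,Q)$ if there are subspaces $\mathcal V_0\subseteq\dots\subseteq\mathcal V_s$ with the following two properties:

- $y_j$ is a Ritz vector for the smallest Ritz value $\varepsilon_j$ of $P$ in $\mathcal V_j$.
- The residual $r_j=(P-\varepsilon_jI)y_j$ satisfies $Qr_j\in\mathcal V_{j+1}$ for $j<s$.

This covers (1.1) and also variants which keep additional vectors. Since $r_j\perp\mathcal V_j$, we have

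$$
(y_l,r_j)=0\quad(l\le j),\qquad (Qr_l,r_j)=0\quad(l<j).
\tag{2.2}
$$

If $\varepsilon_j$ is not an eigenvalue and $j<s$, then $(Qr_j,r_j)>0$. Thus $y_j$ is not a Ritz vector in $\mathcal V_{j+1}$, and $\varepsilon_{j+1}<\varepsilon_j$.

For distinct nodes $c_b>0$ and weights $\sigma_b\ge0$, we call the sequence

$$
\eta_j=\min\Big\{\sum_b\sigma_b\,p(c_b)^2\;;\ \deg p\le j,\ p(0)=1\Big\},\qquad j=0,\dots,s,
\tag{2.3}
$$

a *CG history*. These numbers are the squared energy errors of the conjugate gradient method for a matrix with the eigenvalues $c_b$.

For a sequence $d_0,\dots,d_s$ we denote by $[d_j]$ the symmetric matrix with the entries $d_{\max(l,j)}$, $0\le l,j\le s$.

**Lemma 2.1.** *If $d_0\ge\dots\ge d_s\ge0$, then $[d_j]\succeq0$. If $d_0>\dots>d_s>0$ and $D$ is a positive definite diagonal matrix, then the pair $(D,[d_j])$ has simple eigenvalues $0<c_0<\dots<c_s$, and $d_0,\dots,d_s$ is a CG history with these nodes.*

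*Proof.* Let $U$ be the upper triangular matrix of ones, and put $d_{s+1}=0$. Then
$$W:=[d_j]=U\operatorname{diag}(d_j-d_{j+1})\,U^T,$$
which proves the first assertion.

In the strict case $W$ is positive definite. Since $U^{-1}$ is bidiagonal, $J=D^{1/2}W^{-1}D^{1/2}$ is an irreducible tridiagonal matrix. Its eigenvalues are simple and are those of $(D,W)$.

Let $\hat r_j$ be the $j$th column of $D^{1/2}$ and $\hat e_j=J^{-1}\hat r_j$. Then $(\hat r_l,\hat e_j)=d_{\max(l,j)}$. Hence $\hat e_j-\hat e_0$ is orthogonal to $\hat r_j,\dots,\hat r_s$ and belongs to

$$
\operatorname{span}\{\hat r_0,\dots,\hat r_{j-1}\}=\operatorname{span}\{J\hat e_0,\dots,J^j\hat e_0\}.
$$

The vector $J\hat e_j=\hat r_j$ is orthogonal to this subspace. Therefore $\hat e_j$ is the $j$th conjugate gradient error, and $(\hat e_j,J\hat e_j)=d_j$. ∎

For nodes $0<c_0<\dots<c_s$, let $p_c$ be the polynomial of degree $s$ with $p_c(c_b)=(-1)^b$. The Lagrange basis polynomials $L_b$ have the signs $(-1)^b$ at $0$, so that

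$$
p_c(0)=\sum_{b=0}^s|L_b(0)|=\sum_{b=0}^s\ \prod_{a\ne b}\frac{c_a}{|c_a-c_b|}.
\tag{2.4}
$$

The next lemma is classical; see [3].

**Lemma 2.2.**

*(a) Every CG history with these nodes satisfies $\eta_s\le p_c(0)^{-2}\eta_0$. Equality holds for $\sigma_b=|L_b(0)|/p_c(0)$, and the minimizer in (2.3) for $j=s$ is then $p_c/p_c(0)$.*

*(b) If $c_s/c_0\le K$, then $p_c(0)\ge T_s\big(\frac{K+1}{K-1}\big)$. Equality holds if the nodes are the extreme points of the Chebyshev polynomial of degree $s$ on $[c_0,Kc_0]$.*

*Proof.* The inequality in (a) follows by inserting $p_c/p_c(0)$ in (2.3). For the stated weights we have $\eta_0=1$, and every admissible $p$ satisfies

$$
1=\sum_bL_b(0)p(c_b)\le p_c(0)\Big(\sum_b\sigma_bp(c_b)^2\Big)^{1/2}.
$$

This proves the case of equality. For (b), apply $|p(0)|\le p_c(0)\max_b|p(c_b)|$ to the Chebyshev polynomial on $[c_0,Kc_0]$. If the nodes are its extreme points, then this polynomial is $\pm p_c$. ∎

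## 3. Sharp Ritz value estimates

Throughout this section $P$ and $Q$ are symmetric, and $I\preceq Q\preceq\kappa I$.

### 3.1. Comparison with conjugate gradients

We write $\circ$ for the entrywise product. By the Schur product theorem [5, Theorem 7.5.3], the entrywise product of two positive semidefinite matrices is positive semidefinite.

**Theorem 3.1.** *Let $0$ be a simple eigenvalue of $P$, and let all other eigenvalues lie in $[g,h]$ with $g>0$. Consider a Davidson sequence with $\varepsilon_0<g$ and $\varepsilon_s>0$. Then*

$$
\delta_j=\frac{\varepsilon_j}{g-\varepsilon_j},\qquad j=0,\dots,s,
$$

*is a CG history with nodes $g\le c_0<\dots<c_s\le\kappa h$.*

*If $g$ is a simple eigenvalue and the remaining positive eigenvalues are at least $g'>g$, then in addition $c_1\ge g'$.*

*Proof.* The proof has three steps.

(i) *Two identities.* The $\varepsilon_j$ lie in $(0,g)$ and hence decrease strictly. Let $u$ be a unit null vector of $P$. Since $\varepsilon_j<g$, we can scale the iterates so that $(u,y_j)=1$.

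For each distinct positive eigenvalue $\nu$, let $G_\nu$ be the Gram matrix of the projections of $y_0,\dots,y_s$ onto its eigenspace. Let $\Gamma$ be the Gram matrix of $r_0,\dots,r_s$.

For $l\le j$, the first relation in (2.2) gives $(y_l,r_j)=0$ and therefore $(r_l,r_j)=(Py_l,r_j)$. Expanding both equations in the eigenspaces yields

$$
\sum_\nu(\nu-\varepsilon_j)(G_\nu)_{lj}=\varepsilon_j,\qquad
\sum_\nu\nu(\nu-\varepsilon_j)(G_\nu)_{lj}=\Gamma_{lj}\qquad(l\le j).
\tag{3.1}
$$

(ii) *The Schur multiplier.* The sequences

$$
\frac1{g-\varepsilon_j}\qquad\text{and}\qquad\frac{\nu-\varepsilon_j}{g-\varepsilon_j}=1+\frac{\nu-g}{g-\varepsilon_j}
$$

are positive and non-increasing in $j$. By Lemma 2.1 and the Schur product theorem,

$$
F:=\Big[\frac1{g-\varepsilon_j}\Big]\succeq0,\qquad
S_\nu:=\Big[\frac{\nu-\varepsilon_j}{g-\varepsilon_j}\Big]\circ G_\nu\succeq0 .
$$

Division of (3.1) by $g-\varepsilon_j$ gives the matrix identities

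$$
\sum_\nu S_\nu=[\delta_j],\qquad \sum_\nu\nu S_\nu=F\circ\Gamma .
\tag{3.2}
$$

Consequently $g\,[\delta_j]\preceq F\circ\Gamma\preceq h\,[\delta_j]$.

(iii) *The preconditioner.* The matrix $N$ with the entries $(r_l,Qr_j)$ satisfies $\Gamma\preceq N\preceq\kappa\Gamma$. It is diagonal by (2.2). Entrywise multiplication by $F$ preserves both properties. Thus $D:=F\circ N$ is diagonal, and

$$
g\,[\delta_j]\preceq F\circ\Gamma\preceq D\preceq\kappa\,F\circ\Gamma\preceq\kappa h\,[\delta_j].
$$

Lemma 2.1 now proves the first assertion.

If $g$ is a simple eigenvalue, then $S_g=G_g$ has rank at most one. By (3.2),
$$D\succeq g'[\delta_j]-(g'-g)S_g .$$
The Courant–Fischer principle, applied on the null space of $S_g$, gives $c_1\ge g'$. ∎

The simplicity of the eigenvalue $0$ enters through the right-hand side of the first identity in (3.1). It allows all iterates to be scaled to the same null component.

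### 3.2. An improved estimate in terms of interpolating polynomials

**Corollary 3.2.** *Let $0$ and $g>0$ be simple eigenvalues of $P$, and let all other eigenvalues lie in $[g',h]$ with $g<g'<h$. Then every Davidson sequence with $\varepsilon_0<g$ satisfies*

$$
\delta_s\le\Big(\min_c\,p_c(0)\Big)^{-2}\delta_0,
$$

*where the minimum is taken over $c_0=g$ and $g'\le c_1<\dots<c_s\le\kappa h$.*

*Proof.* The minimum exists since (2.4) tends to infinity if two nodes merge. The case $\varepsilon_s=0$ is trivial. Otherwise Theorem 3.1 and Lemma 2.2(a) give $\delta_s\le p_c(0)^{-2}\delta_0$ for certain nodes with $c_0\ge g$, $c_1\ge g'$ and $c_s\le\kappa h$. Each term in (2.4) increases with $c_0\in(0,c_1)$. Hence $c_0$ can be replaced by $g$. ∎

The nodes in Theorem 3.1 need not be eigenvalues of $QP$. For example, take $P=\operatorname{diag}(0,1,3)$, $Q=I$, $s=1$ and $y_0=(1,2^{-1/2},20^{-1/2})^T$. Then $\delta_0=13/18$, $\delta_1=1/6$ and $D=\operatorname{diag}(7/6,1/4)$, so that the nodes are $21/20$ and $3$.

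### 3.3. Arbitrary eigenvalue intervals

We now admit multiple and negative eigenvalues. Ritz values are counted with multiplicity.

**Theorem 3.3.** *Let the spectrum of $P$ lie in $(-\infty,0]\cup[g,h]$, where $0<g\le h$ and $g<\kappa h$. Consider a Davidson sequence with $0<\varepsilon_0<g$. If $P$ has only one Ritz value below $g$ in $\mathcal V_s$, then*

$$
\frac{\varepsilon_s}{g-\varepsilon_s}\le\Big[T_s\Big(\frac{\kappa h+g}{\kappa h-g}\Big)\Big]^{-2}\frac{\varepsilon_0}{g-\varepsilon_0}.
$$

*Proof.* We may assume $\varepsilon_s>0$. We construct an auxiliary subspace $\mathcal U\supseteq\mathcal V_s$ in which Theorem 3.1 applies.

Let $\mathcal N$ be the invariant subspace for the non-positive eigenvalues, and let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. The form $\phi(v,w)=(v,(P-gI)w)$ is positive semidefinite on $\mathcal N^\perp$. By assumption it is also positive semidefinite on $\mathcal V'=\mathcal V_s\cap y_s^\perp$. Put

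$$
\mathcal C=\{z\in\mathcal N^\perp;\ \phi(z,v)=0\ \text{for all }v\in\mathcal V'\},\qquad \mathcal W=\mathcal V'+\mathcal C .
$$

Then $\phi$ is positive semidefinite on $\mathcal W$.

For $z\in\mathcal N^\perp$, choose $v\in\Pi\mathcal V'$ minimizing the semidefinite quadratic expression $\phi(z-v,z-v)$. Then $z-v\in\mathcal C$. This shows that $\Pi\mathcal W=\mathcal N^\perp$, so that $\dim\mathcal W\ge\dim\mathcal N^\perp$.

Since $\phi(y_s,y_s)<0$, we have $y_s\notin\mathcal W$. The subspace $\mathcal U=\mathcal W+\operatorname{span}\{y_s\}$ contains $\mathcal V_s$. By counting dimensions, it also contains a nonzero vector of $\mathcal N$. Hence the compression $P_{\mathcal U}$ of $P$ has a smallest eigenvalue $-\zeta\le0$. Since $\mathcal W$ has codimension one in $\mathcal U$, this eigenvalue is simple and all others lie in $[g,h]$.

Let $Q_{\mathcal U}$ be the inverse of the compression of $Q^{-1}$ to $\mathcal U$. Its spectrum lies in $[1,\kappa]$. For $j<s$ we have $Qr_j\in\mathcal U$, so $Q_{\mathcal U}$ maps the projection of $r_j$ onto $\mathcal U$ to $Qr_j$. Thus $y_0,\dots,y_s$ is a Davidson sequence for $(P_{\mathcal U}+\zeta I,Q_{\mathcal U})$.

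Theorem 3.1 gives nodes with
$$c_s/c_0\le\kappa(h+\zeta)/(g+\zeta)\le\kappa h/g.$$
Lemma 2.2 then yields

$$
\frac{\varepsilon_s+\zeta}{g-\varepsilon_s}\le\Big[T_s\Big(\frac{\kappa h+g}{\kappa h-g}\Big)\Big]^{-2}\frac{\varepsilon_0+\zeta}{g-\varepsilon_0}.
$$

The assertion follows from $\varepsilon_s/\varepsilon_0\le(\varepsilon_s+\zeta)/(\varepsilon_0+\zeta)$. ∎

### 3.4. The limit case

The following lemma serves both for the sharpness proof and for the counterexample.

**Lemma 3.4.** *Let $P\succeq0$, and let $u$ be a unit vector with $Pu=0$ and $Qu=u$. Let $f_b\perp u$ be at least $s+1$ eigenvectors of $C=QP$ which are $P$-orthonormal and have distinct eigenvalues $c_b>0$. Put $z_0=\sum_b\beta_bf_b$ with $\beta_b\neq0$.*

*For small $t>0$, the iteration (1.1) started with $y_0=u+\sqrt t\,z_0$ has the iterates and Ritz values*

$$
y_j=u+\sqrt t\,z_j(t),\qquad \varepsilon_j=t\,\eta_j(t),\qquad j\le s.
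$$

*These Ritz values are simple. The functions $z_j$ and $\eta_j$ are smooth in $t$ and the $\beta_b$ up to $t=0$. The values $\eta_j(0)$ form the CG history with nodes $c_b$ and weights $\beta_b^2$, and $z_j(0)=p_j(C)z_0$ with the minimizers $p_j$ of (2.3).*

*Proof.* We use induction on $j$. The space $u^\perp$ is invariant under $P$ and $Q$. For $l<j$ a direct computation gives

$$
Qr_l+\varepsilon_ly_l=\sqrt t\,C_l(t)z_l(t),\qquad C_l(t):=C-t\,\eta_l(t)(Q-I).
\tag{3.3}
$$

Hence $\mathcal V_j=\operatorname{span}\{y_0\}+\mathcal K_j(t)$, where

$$
\mathcal K_j(t)=\operatorname{span}\{C_l(t)z_l(t);\ l<j\}\subseteq u^\perp .
$$

The $p_l$ are orthogonal polynomials for the weights $\beta_b^2c_b$ and have exact degree $l$. Thus $\mathcal K_j(0)=\operatorname{span}\{Cz_0,\dots,C^jz_0\}$ has dimension $j$, and $P$ is positive definite on it.

A vector $u+\sqrt t\,z$ with $z\in z_0+\mathcal K_j(t)$ is a Ritz vector with Ritz value $t\eta$ if

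$$
(P-t\eta I)z\perp\mathcal K_j(t),\qquad \eta=(z,Pz)/(1+t\|z\|^2).
$$

At $t=0$ these are the nonsingular normal equations of (2.3). The implicit function theorem provides a smooth solution.

Since $\mathcal K_j(t)$ has codimension one in $\mathcal V_j$, the second Ritz value stays bounded away from zero as $t\to0$. Therefore $t\eta$ is the smallest Ritz value and is simple. ∎

### 3.5. Estimates for the generalized eigenvalue problem

**Theorem 3.5.** *Let $A,M,B$ be symmetric and positive definite matrices satisfying (1.2). Let $x'$ result from one cycle (1.1) with $k\ge2$ and $\rho(x)\in(\lambda_i,\lambda_{i+1})$. Use the notation of Section 1.1.*

*(i) The estimate (1.3) holds if $(A,M)$ has only one Ritz value below $\lambda_{i+1}$ in $\mathcal V_s$. This condition is always satisfied if $i=1$ and $\lambda_1$ is simple. In that case the iterate $x^{(\ell)}$ after $\ell$ cycles satisfies*

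$$
\Delta_{1,2}(\rho(x^{(\ell)}))\le\big[T_{k-1}(\tau)\big]^{-2\ell}\,\Delta_{1,2}(\rho(x)).
$$

*(ii) If $i=1$, $\lambda_1$ is simple and $\rho(x')>\lambda_1$, then the numbers $\Delta_{1,2}(\rho(x_j))$, $j=0,\dots,s$, form a CG history with nodes in $[\nu_2,\kappa\nu_m]$.*

*Conversely, consider any CG history with nodes in this interval and $\eta_s>0$. For a suitable problem with the same $\lambda_1,\lambda_2,\lambda_m,\kappa$, the ratios $\eta_j/\eta_0$ are simultaneously limits of $\Delta_{1,2}(\rho(x_j))/\Delta_{1,2}(\rho(x))$.*

*(iii) If $i=1$, $m\ge4$, and both $\lambda_1$ and $\lambda_2$ are simple, then $T_{k-1}(\tau)$ in (i) can be replaced by*

$$
\min\{p_c(0);\ c_0=\nu_2,\ \nu_3\le c_1<\dots<c_{k-1}\le\kappa\nu_m\}.
$$

*(iv) For every $k$ and $\kappa$, the factor in (i) is sharp among problems with prescribed $\lambda_i,\lambda_{i+1},\lambda_m$. The factor in (iii) is sharp among problems with prescribed $\lambda_1,\lambda_2,\lambda_3,\lambda_m$. In both cases the $\ell$th power of the factor is attained over $\ell$ cycles in a limit $\rho(x)\to\lambda_i$, for every fixed $\ell$.*

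*Proof.* By (2.1), statement (i) follows from Theorem 3.3. If $\lambda_1$ is simple, then the second Ritz value of any subspace is at least $\lambda_2$. The first part of (ii) is Theorem 3.1, and (iii) is Corollary 3.2.

For the remaining assertions, take distinct nodes $c_b\in[\nu_{i+1},\kappa\nu_m]$. On orthonormal vectors $u,e_b$, define

$$
Pu=0,\qquad Qu=u,\qquad Pe_b=\min(c_b,\nu_m)\,e_b,\qquad Qe_b=\frac{c_b}{\min(c_b,\nu_m)}\,e_b .
$$

Then $I\preceq Q\preceq\kappa I$ and $QPe_b=c_be_b$. These matrices arise from $A=I$, $M=(I-P)/\lambda_i$ and $B=Q^{-1}$. Any prescribed eigenvalues that are still missing are appended as decoupled diagonal entries and do not enter the iteration.

Lemma 3.4 shows that $\delta_j/\delta_0\to\eta_j/\eta_0$ as $t\to0$, for arbitrary positive weights. This proves the converse in (ii).

For (iv), choose the Chebyshev extreme points of $[\nu_{i+1},\kappa\nu_m]$ or the minimizing nodes of (iii), with the weights of Lemma 2.2(a). The condition in (i) holds since $0$ is a simple eigenvalue on $\operatorname{span}\{u,e_0,\dots,e_s\}$. The factor is attained in the limit $t\to0$. Moreover,

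$$
z_s(0)=p_c(0)^{-1}\sum_b(-1)^b\beta_bf_b
$$

has the same weights as $z_0$ up to a common factor. The smooth dependence on the $\beta_b$ therefore allows the argument to be repeated for any fixed number of cycles. ∎

We add three remarks.

1. For $\kappa=1$, the condition in (i) is automatic whenever $\rho(x')>\lambda_i$, so the estimate of [10] is recovered. Indeed, all Ritz residuals in a Krylov subspace are collinear. Two Ritz values in $(0,g)$ would thus give a nonzero combination $y$ of their Ritz vectors with $Py\in\mathcal V_s$. It would satisfy $(y,P(P-gI)y)<0$, which is impossible.

2. Let $i=1$, let $\lambda_1$ be simple, and let $K=\kappa\nu_m/\nu_2\ge2$. Then $\log T_s(\tau)$ has the order $\min(s^2/K,\,s/\sqrt K)$. By (i) and (iv), the worst-case number of preconditioning steps per digit has the order $K/s+\sqrt K$. Restart lengths of order $\sqrt K$ are thus necessary and sufficient for the full square-root acceleration.

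3. Replacing $A$ by $A-\omega M$ with $\omega<\lambda_1$ changes neither the iterates nor $\Delta_{i,i+1}$. Hence the theorem also applies, with shifted eigenvalues, to preconditioners for $A-\omega M$.

## 4. A counterexample

For $k=2$ and for $\kappa=1$, the estimate (1.3) holds on all eigenvalue intervals and for all multiplicities. This does not carry over to the general case.

**Theorem 4.1.** *For every sufficiently large $k$ and $\kappa=16(k-1)^2+1$, there are matrices $A,M,B$ of order $k+2$ satisfying (1.2) and a vector $x$ for which (1.3) fails. This occurs for $i=1$ with a double eigenvalue $\lambda_1$, and for $i=2$ with simple eigenvalues $\lambda_1,\lambda_2$.*

*Proof.* We couple the extremal example to a second null vector and expand the convergence ratio to first order.

(i) *Construction.* Put $\theta=\pi/s$ and $\tau=(\kappa+1)/(\kappa-1)$. For $b=0,\dots,s$ let

$$
\xi_b=\cos b\theta,\qquad c_b=\tfrac{\kappa-1}2(\tau-\xi_b)=1+(\kappa-1)\sin^2(b\theta/2).
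$$

Let $u,v,e_0,\dots,e_s$ be an orthonormal basis, and let $P$ be the orthogonal projector onto the span of the $e_b$. Define $Qu=u$ and $Qe_b=c_be_b$ for $b\ne1$. On $\operatorname{span}\{e_1,v\}$, let $Q$ have the matrix

$$
\begin{pmatrix}c_1&w\\ w&\kappa+1-c_1\end{pmatrix},\qquad w^2=(c_1-1)(\kappa-c_1).
$$

Its eigenvalues are $1$ and $\kappa$.

We take $A=I$, $M=I-P/2$ and $B=Q^{-1}$. Then $\lambda_1=1$ is double and $\lambda_2=\lambda_m=2$. The transformed matrix is $P/2$. Scaling affects neither the iterates nor the $\delta_j$, so we work with $P$ and $g=1$.

The matrix $C=QP$ has the $P$-orthonormal eigenvectors $f_1=e_1+(w/c_1)v$ and $f_b=e_b$ for $b\ne1$. Put $\chi=w^2/c_1^2$. We apply Lemma 3.4 with $z_0=\sum_b\sqrt{\sigma_b}f_b$ and

$$
\sigma_b=\frac{\omega_b}{\Omega\,c_b},\qquad \Omega=\sum_b\frac{\omega_b}{c_b},
$$

where $\omega_0=\omega_s=\frac12$ and $\omega_b=1$ otherwise.

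The polynomials $T_0,\dots,T_s$ are orthogonal on the points $\xi_b$ with the weights $\omega_b$. With $X=\tau I-\frac2{\kappa-1}C$, this gives

$$
z_j(0)=T_j(X)z_0/T_j(\tau),\qquad \eta_0=1,\qquad \eta_s=T_s(\tau)^{-2}.
$$

Here and below, $\eta_j$ means $\eta_j(0)$, and a dot denotes the $t$-derivative at $0$.

Since $\delta_j=t\,(z_j,Pz_j)/(1+t\|z_j-Pz_j\|^2)$, we obtain

$$
\frac{\delta_s}{\delta_0}=T_s(\tau)^{-2}\big(1+tE+O(t^2)\big),\qquad
E=\frac{2(Pz_s(0),\dot z_s)}{\eta_s}+\sigma_1\chi(1-\eta_s).
\tag{4.1}
$$

It suffices to show that $E>0$ for large $s$.

(ii) *The derivative.* With $C_j(t)$ from (3.3), let $X_j(t)=\tau I-\frac2{\kappa-1}C_j(t)$, and define

$$
Y_0=z_0,\qquad Y_1=X_0Y_0,\qquad Y_{j+1}=2X_jY_j-Y_{j-1}.
$$

We claim that $Y_j(t)/T_j(\tau)$ lies within $O(t^2)$ of $z_0+\mathcal K_j(t)$.

Suppose that this holds up to $j$. Then $Y_j/T_j(\tau)=z_j(t)+q+O(t^2)$ with $q\in\mathcal K_j(t)$ and $q=O(t)$. The vector $C_j(t)z_j(t)$ belongs to $\mathcal K_{j+1}(t)$. The vector $C_j(t)q$ lies within $O(t^2)$ of this space because $C\mathcal K_j(0)\subseteq\mathcal K_{j+1}(0)$. The recurrence for $T_j(\tau)$ then proves the claim for $j+1$.

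Hence $\dot z_s-\dot Y_s/T_s(\tau)$ belongs to $\mathcal K_s(0)$, which is orthogonal to $Pz_s(0)$. The first term of $E$ therefore equals $2(PY_s(0),\dot Y_s)$.

Let $U_j$ be the Chebyshev polynomials of the second kind, and put $a_0=1$ and $a_j=2$ for $j\ge1$. Differentiating the recurrence gives

$$
\dot Y_s=\frac2{\kappa-1}\sum_{j=0}^{s-1}a_j\eta_j\,U_{s-1-j}(X)\,(Q-I)\,T_j(X)z_0 .
$$

The matrix $PX$ is symmetric, and $(Pf_a,Qf_b)=c_a(f_a,f_b)$. With $q_j=U_{s-1-j}T_j$ it follows that

$$
2(PY_s(0),\dot Y_s)=\frac4{\kappa-1}\sum_{j=0}^{s-1}a_j\eta_j\Big(\sum_b\sigma_b(c_b-1)(q_jT_s)(\xi_b)+\sigma_1c_1\chi\,(q_jT_s)(\xi_1)\Big).
$$

The terms with $\sigma_bc_b$ sum to zero by orthogonality, as $\deg q_j=s-1$. Since $|q_j|\le s$ on $[-1,1]$, the terms with $-\sigma_b$ contribute at most $8s^2/(\kappa-1)=\frac12$ in modulus. Finally, $(q_jT_s)(\xi_1)=-\sin(2j\theta)/(2\sin\theta)$. Thus

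$$
E\ge\sigma_1\chi\Big(1-\eta_s-\frac{4c_1}{(\kappa-1)\sin\theta}\sum_{j=0}^{s-1}\eta_j\sin2j\theta\Big)-\frac12 .
\tag{4.2}
$$

(iii) *The sign.* The normal equations of (2.3) give $\eta_j=\sum_b\sigma_bT_j(\xi_b)/T_j(\tau)$. We combine this with the Christoffel–Darboux formula

$$
\frac{T_{j+1}(\tau)T_j(\xi)-T_j(\tau)T_{j+1}(\xi)}{\tau-\xi}=1+2\sum_{l=1}^jT_l(\tau)T_l(\xi)
$$

and the discrete orthogonality. It follows that the differences $d_j=\eta_j-\eta_{j+1}$, $j<s$, are proportional to $1/(T_j(\tau)T_{j+1}(\tau))$.

Hence $\max d_j\le\eta_s^{-1}\min d_j\le(1-\eta_s)/(s\eta_s)$. Summation by parts yields

$$
\sum_{j=0}^{s-1}\eta_j\sin2j\theta=\sum_{j=0}^{s-1}d_j\,\frac{\sin j\theta\,\sin(j+1)\theta}{\sin\theta}\le\frac{1-\eta_s}{2\eta_s\sin\theta},
$$

because the products of sines are nonnegative and sum to $\frac s2\cos\theta$. Inserting this in (4.2) gives

$$
E\ge\sigma_1\chi(1-\eta_s)\Big(1-\frac{2c_1}{(\kappa-1)\,\eta_s\sin^2\theta}\Big)-\frac12 .
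$$

As $s\to\infty$, we have

$$
\eta_s\to\cosh^{-2}(\tfrac12),\qquad c_1\to1+4\pi^2,\qquad(\kappa-1)\sin^2\theta\to16\pi^2 .
$$

The last bracket therefore tends to $1-\big(\frac12+\frac1{8\pi^2}\big)\cosh^2(\frac12)>\frac13$.

Further, $c_b\ge1+16b^2$, so $\Omega$ is bounded and $\sigma_1$ is bounded away from zero. Since $\chi\to\infty$, we conclude that $E\to\infty$. By (4.1), the estimate (1.3) fails for large $s$ and small $t>0$.

(iv) *Splitting the eigenvalue.* Fix such $s$ and $t$, and replace $M$ by $M+\zeta vv^T$ with a small $\zeta>0$. Now $\lambda_1=1/(1+\zeta)$ and $\lambda_2=1$ are simple, and $\rho(x)\in(\lambda_2,\lambda_3)=(1,2)$. The factor in (1.3) for $i=2$ is unchanged.

The iteration depends continuously on $\zeta$, since its smallest Ritz values are simple and its residuals are nonzero. Hence the strict violation persists. ∎

## 5. Conclusion

Below the second eigenvalue, and for a simple smallest eigenvalue, every convergence history of the generalized Davidson method in the measure $\Delta_{1,2}$ is a conjugate gradient history until termination. This determines the exact worst-case factor in terms of $\lambda_1,\lambda_2,\lambda_m$ for every restart length and every quality of the preconditioner. On other intervals and for multiple eigenvalues, the same factor applies unless a second Ritz value falls below the upper end of the interval. In that event it can fail.

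Two questions remain open. One is the best estimate without the condition on the second Ritz value. The other is whether the dependence on the entire discrete spectrum, found in [15] for exact preconditioning, has a sharp counterpart for $\kappa>1$. Theorem 3.5(iii) accounts only for the gap between $\lambda_2$ and $\lambda_3$.
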